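\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem*{defn*}{Definition}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\codeg}{codeg}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\coNPpoly}{\mathsf{coNP/poly}}

\title{Fingerprints for Spread SAT:\\ Limits of NP-Hardness and Locally Decodable Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

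\begin{document}
\maketitle

\begin{abstract}
Han, Lin, Ma and Zhang used hypergraph containers to approximate SAT formulas with evenly spread clauses in sub-exponential time. We ask whether approximating such formulas is NP-hard at all. Instances are Boolean and of fixed arity $k$. Hardness refers to many-one reductions between search problems, possibly randomized and non-uniform: every assignment within a fixed $\eps$ of the optimum must yield a witness.

Suppose first that no product of $k$ sets of variables holds more than a constant times its share of the constraints, up to a sufficiently small additive constant. This covers random factor graphs of large constant density with adversarial signs, where approximation is conjectured to be intractable. We prove that approximation on these instances is not NP-hard unless $\NP\subseteq\coNPpoly$.

Suppose instead that every codegree is at most a constant times the average, as in a PCP with pairwise independent uniform queries. Assuming that unsatisfiability needs superpolynomial nondeterministic circuits, we prove that approximation is NP-hard for some $k$ if and only if there are constant-query locally decodable codes of polynomial length whose queries are smooth in pairs.

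Both results follow from a polynomial-time procedure that replaces any assignment by an almost equally good one from a small, efficiently recognizable family.
\end{abstract}

\section{Introduction}

There are two reasons to believe that satisfiability is hard to approximate. One is the PCP theorem~\cite{ALMSS,Din}, which makes the problem NP-hard. Its formulas are uneven, since their clauses gather in small gadgets. The other is our failure to solve random formulas~\cite{Fei,Ale}, whose clauses are distributed very evenly. Their hardness is a separate conjecture.

It is natural to try to join the two, by proving NP-hardness for worst-case formulas that are as evenly spread as random ones. This paper determines whether that can be done by reductions that recover witnesses, for two basic meanings of ``evenly spread''.

\subsection{The Container Method and Spread SAT}

The container method~\cite{BMS,ST} assigns to each independent set of a hypergraph a \emph{fingerprint} from a small family, and the fingerprint determines the set approximately. Zamir~\cite{Zam} used it to speed up SAT algorithms. Building on~\cite{CS}, Han, Lin, Ma and Zhang~\cite{HLMZ} showed that it also gives approximation algorithms. A $k$-SAT formula with $n$ variables and $2dn$ clauses is a \emph{$(\lambda,p)_k$-structure} in their sense if $d\ge p^{1-k}$, every literal lies in at most $\lambda d$ clauses, and every pair of literals lies in at most $\lambda dp^k$ clauses.

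\begin{thm}[\cite{HLMZ}, Theorem 1.3]\label{old}
Fix $k,\lambda>1$, $0<\delta<1/4$ and $\eps>0$, and let $p$ be small enough. Given a satisfiable $k$-SAT formula that is a $(\lambda,p)_k$-structure, one can satisfy a $(1-\delta)$-fraction of its clauses in time $2^{\eps n}n^{O(1)}$.
\end{thm}

They conclude that spread formulas are not the hardest ones under Gap-ETH. Recent preprints report that ETH is false (see~\cite{KKN,Ring}). In that case a running time of $2^{\eps n}$ no longer separates spread formulas from general ones. We therefore study the question on the polynomial scale, where it is independent of ETH.

A \emph{$k$-CSP instance} $\Phi$ has $n$ variables with values in $\{\pm1\}$ and a list of $m$ constraints. Each constraint is an arbitrary predicate on an ordered $k$-tuple $e$ of distinct variables, its \emph{scope}. Let $\val(x)$ be the fraction of constraints satisfied by $x$, and let $\opt(\Phi)$ be its maximum. Call $x$ \emph{$\eps$-optimal} if $\val(x)\ge\opt(\Phi)-\eps$.

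\begin{defn*}
An \emph{$\eps$-reduction} to a class $\cK$ of instances is a pair $R,E$ of polynomial-size circuit families, sharing a random string, such that for every satisfiable circuit $\psi$:
\begin{itemize}
\item[(a)] with probability at least $9/10$, $R(\psi)\in\cK$;
\item[(b)] with probability at least $9/10$, $E(\psi,x)$ satisfies $\psi$ for all $\eps$-optimal assignments $x$ of $R(\psi)$.
\end{itemize}
It is a \emph{Levin} reduction if there is a third such family $\pi$ for which (b) holds for all $x$ with $\val(x)\ge\val(\pi(\psi,w))-\eps$, where $w$ is any satisfying assignment of $\psi$.
\end{defn*}

This is the usual many-one reduction between search problems, with randomness and advice allowed. The PCP theorem gives an $\eps$-reduction to $3$-SAT (Lemma~\ref{pcp}). Nothing is required of $R(\psi)$ when $\psi$ is unsatisfiable.

\subsection{A Fingerprint Theorem for Spread Instances}

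A \emph{box} is a product $U=U_1\times\dots\times U_k$ of subsets of $[n]$. We call $\Phi$ \emph{$(\lambda,\rho)$-box-spread} if the scope $e$ of a random constraint satisfies
\[
\Pr[e\in U]\le\lambda\,|U|/n^k+\rho\qquad\text{for every box }U.
\]
Conditions of this kind come from sparse regularity~\cite{CCF}. The case $\lambda=1$ includes every hypergraph that obeys the expander mixing lemma with error $\rho$. Larger $\lambda$ allows an adversary to delete all but a constant fraction of the constraints.

Let $\codeg(i,j)$ be the number of constraints containing both $i$ and $j$. We call $\Phi$ \emph{$\lambda$-pair-spread} if
\[
\codeg(i,j)\le\lambda m/n^2\qquad\text{for all }i\ne j.
\]
For $k$-SAT formulas with $n$ large, this is equivalent to being a $(\lambda,n^{-1/k})_k$-structure, up to a factor $2$ in $\lambda$. Averaging over pairs shows that $p$ cannot have smaller order than $n^{-1/k}$. So these are the most spread formulas in Theorem~\ref{old}.

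A map $\{\pm1\}^K\to\{\pm1\}^n$ is a \emph{$C$-smooth $q$-query code} if every $i\in[K]$ has a randomized decoder with the following properties. It chooses a set $Q$ of at most $q$ positions, with $\Pr[j\in Q]\le C/n$ for all $j$. On reading these positions of the encoding of any message $b$, it outputs $b_i$ with probability at least $1/2+1/C$. Up to constants, smooth codes are the same as locally decodable codes~\cite{KT}. The code is \emph{$C$-pair-smooth} if, in addition, $\Pr[j,j'\in Q]\le C/n^2$ for all $j\ne j'$. An example is the Hadamard code with the three queries $u$, $v$, $u+v+e_i$.

\begin{thm}\label{technical}
For all $k\ge2$, $\lambda\ge1$ and $0<\eps<1$ there are $\rho>0$ and $C$ with the following property. Let $\cK$ be either the class of $(\lambda,\rho)$-box-spread $k$-CSP instances or the class of $\lambda$-pair-spread ones. Every $\Phi\in\cK$ has a set $\cS(\Phi)$ of strings of polynomial length, called fingerprints, and an assignment $x_S$ for each $S\in\cS(\Phi)$, such that:
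\begin{itemize}
\item[(1)] Given $\Phi$ and $S$, one can decide whether $S\in\cS(\Phi)$, and if so compute $x_S$, in deterministic polynomial time.
\item[(2)] Given $\Phi$ and any assignment $x$, one can find $S\in\cS(\Phi)$ with $\val(x_S)\ge\val(x)-\eps$ in deterministic polynomial time.
\item[(3)] In the box-spread case, $|\cS(\Phi)|\le n^C$.
\item[(4)] In the pair-spread case, $|\cS(\Phi)|\le n^CC^K$ for some $K\ge0$ such that some map $\{\pm1\}^K\to\{\pm1\}^n$ is both a $C$-smooth $(k-1)$-query code and a $C$-pair-smooth $C$-query code.
\end{itemize}
\end{thm}

The fingerprints behind Theorem~\ref{old} are short, so all of them can be enumerated. Ours are long, and we give no way to find a good one from scratch. In exchange, on box-spread instances there are only polynomially many, even when $m=O(n)$.

The proof moves $x$ to an approximate local maximum of a regularized objective on $[-1,1]^n$. Such points solve a mean-field equation, as in~\cite{CD,EG}, and weak regularity~\cite{FK} groups them into few clusters. This alone does not suffice, because two points in one cluster may differ in linearly many coordinates. The main step shows that, inside a cluster, the equation is a contraction apart from boundedly many directions. A solution is then determined to inverse-polynomial precision by $O(\log n)$ further bits, and rounding erases everything else about $x$.

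\subsection{Limits of NP-Hardness for Box-Spread Instances}

Recall that $\mathsf{FewP}$ consists of the languages accepted by $\NP$ machines with polynomially many accepting paths.

\begin{thm}\label{box}
For all $k\ge2$, $\lambda\ge1$ and $0<\eps<1$ there is $\rho>0$ such that the following hold for the class $\cK$ of $(\lambda,\rho)$-box-spread $k$-CSP instances.
\begin{itemize}
\item[(1)] If there is an $\eps$-reduction to $\cK$, then $\NP\subseteq\coNPpoly$.
\item[(2)] If there is a Levin $\eps$-reduction to $\cK$, then $\NP\subseteq\mathsf{P/poly}$.
\item[(3)] Suppose that a deterministic polynomial-time map sends each circuit to a pair $(\Phi,c)$, with $\Phi\in\cK$ and $\opt(\Phi)\ge c$ for satisfiable circuits, and $\opt(\Phi)<c-\eps$ otherwise. Then $\NP=\mathsf{FewP}$.
\end{itemize}
\end{thm}

Thus, unless the polynomial hierarchy collapses, the unevenness of PCP constructions is forced. The constant $\rho$ must depend on $\eps$: diluting a hard instance with always-true constraints on all $k$-tuples makes it $(1,\rho)$-box-spread and leaves a gap of order $\rho$.

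Feige and Jozeph~\cite{FJ} showed that approximation remains hard when the scopes are fixed in advance and only the signs of the literals vary. Austrin, Brown-Cohen and H{\aa}stad~\cite{ABH} obtained optimal ratios on such \emph{universal factor graphs}. Random factor graphs cannot play this role for $\eps$-reductions.

\begin{cor}\label{random}
Assume $\NP\not\subseteq\coNPpoly$. For all $k\ge2$ and $0<\eps<1$ there is $D$ such that the following holds. For each $n\ge k$, let $H_n$ be a list of $m(n)\ge Dn$ independent uniformly random scopes. With probability one, there is no $\eps$-reduction to the class of all instances whose list of scopes is some $H_n$.
\end{cor}

Approximation schemes are known for dense instances~\cite{AKK,FK}, for expanders when $k=2$~\cite{BRS}, and for hypergraphs with stronger, certifiable forms of expansion~\cite{AJT,AMX}. For $k\ge3$, Theorem~\ref{box} is unlikely to have an algorithmic explanation. Its class contains noisy $3$-XOR instances on sparse random hypergraphs, which are conjectured to be hard~\cite{Ale}.

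We know three related results. Bogdanov and Trevisan~\cite{BT} rule out non-adaptive reductions to average-case problems, unless the hierarchy collapses; our instances are worst-case. Khot's quasi-random PCP~\cite{Kho} is quasi-random on unsatisfiable inputs; our hypothesis concerns satisfiable ones. Mazor and Pass~\cite{MP} rule out Levin reductions to gap circuit minimization under cryptographic assumptions.

\subsection{Pair-Spread Instances and Locally Decodable Codes}

If $\lambda$ may be as large as $n^\gamma$ for a fixed $\gamma>0$, then pair-spread formulas are NP-hard to approximate for a simple reason. Take a hard $3$-CNF on $K$ variables, make $M\ge K^{2/\gamma}$ copies of each variable, and include all $M^3$ copies of each clause. The result is $K^2$-pair-spread. For constant $\lambda$, hardness turns out to be a question about codes.

\begin{thm}\label{pair}
Assume that recognizing the unsatisfiable circuits of length $s$ requires nondeterministic circuits of size $s^{\omega(1)}$. Then the following are equivalent.
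\begin{itemize}
\item[(1)] For some constants $k\ge2$, $\lambda$ and $\eps>0$, there is an $\eps$-reduction to $\lambda$-pair-spread $k$-SAT formulas without repeated clauses.
\item[(2)] For some constants $k\ge2$, $\lambda$ and $\eps>0$, there is an $\eps$-reduction to $\lambda$-pair-spread $k$-CSP instances.
\item[(3)] For some constant $C$ and every $K\ge1$, there is a $C$-pair-smooth $C$-query code with $K$ message bits and length at most $CK^C$.
\end{itemize}
The implications (3)$\Rightarrow$(1)$\Rightarrow$(2) need no assumption. If we assume only $\NP\not\subseteq\coNPpoly$, then (2) for a given $k$ yields $(k-1)$-query locally decodable codes of polynomial length for infinitely many $K$.
\end{thm}

In particular, a constant-query PCP with pairwise independent uniform queries and an efficient witness extractor would yield constant-query locally decodable codes of polynomial length, unless the hierarchy collapses. The existence of such codes is a long-standing problem~\cite{KT}; matching vector codes~\cite{Efr} have superpolynomial length. We do not know whether every smooth code can be made pair-smooth at polynomial cost.

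\subsection{Outline of the Paper}

Section~\ref{sec2} sets up notation and quotes four known results. Section~\ref{sec3} deduces Theorems~\ref{box} and~\ref{pair} from Theorem~\ref{technical}, which is proved in Section~\ref{sec4}. Section~\ref{sec5} lists open problems.

\section{Preliminaries}\label{sec2}

\subsection{Fractional Assignments and Stable Points}

We write $\|\cdot\|$ for the Euclidean and operator norms, and $J$ for the all-ones matrix. For matrices, $\le$ and $|\cdot|$ are entrywise, and $\preceq$ is the semidefinite order. Note that $|X|\le Y$ implies $\|X\|\le\|Y\|$. We may take $\eps$ and $\lambda$ to be rational.

Extend each predicate $P_e$, and hence $\val$, multilinearly to $[-1,1]^n$. Then $\val(z)$ is the expected value of an assignment with independent coordinates of means $z_i$. The method of conditional expectations finds an assignment of value at least $\val(z)$. All partial derivatives of $P_e$, of every order, are bounded by $1$ on the cube. Put
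\[
f=n\cdot\val,\qquad G_{ij}=\frac nm\codeg(i,j)\ \ (i\ne j),\qquad G_{ii}=0.
\]
For $y,z\in[-1,1]^n$ we have
\begin{equation}\label{hess}
|\nabla^2f(z)|\le G,\qquad
\sum_{i,j}\bigl|\nabla^2f(z)-\nabla^2f(y)\bigr|_{ij}\le k^2\|G\|\sqrt n\,\|z-y\|.
\end{equation}
Indeed, the sum is at most $\frac nm\sum_ek^2\sum_{l\in e}|z_l-y_l|\le k^2\,\mathbf 1^{\mathsf T}G|z-y|$.

\begin{defn}
An instance is \emph{$(\lambda,\rho)$-flat} if $G\le\lambda J/n+B$ for some symmetric $B$ with $\|B\|\le\rho$.
\end{defn}

A $\lambda$-pair-spread instance is $(\lambda,0)$-flat. Let $\clip$ be the coordinatewise projection onto $[-1,1]^n$, which is $1$-Lipschitz. For a fixed $\eps$, define
\[
T(z)=\clip\bigl(\nabla f(z)/\eps\bigr),\qquad
Z(\beta)=\{z\in[-1,1]^n:\|z-T(z)\|\le\beta\}.
\]
We call the points of $Z(\beta)$ \emph{$\beta$-stable}. Let $N_\delta(\Phi)$ be the least number of balls of radius $\delta\sqrt n$, centered in the cube, that cover $Z(1/n)$.

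\subsection{Known Results}

\begin{lem}[PCP theorem~\cite{ALMSS,Din}]\label{pcp}
There are $0<\eps_0<1$ and a polynomial-time map from circuits $\psi$ to $3$-CNFs $\varphi$, with three distinct variables per clause, such that the following holds. If $\psi$ is satisfiable then so is $\varphi$, and any assignment violating at most an $\eps_0$-fraction of $\varphi$ can be turned into a satisfying assignment of $\psi$ in polynomial time.
\end{lem}

This form follows by applying the assignment tester of~\cite{Din} to a circuit which checks that its input encodes a witness, in an efficiently decodable code of constant relative distance.

\begin{lem}[Valiant and Vazirani~\cite{VV}]\label{vv}
A polynomial-size circuit family maps each circuit $\psi$ to a list of circuits. If $\psi$ is unsatisfiable then all of them are. Otherwise at least one has exactly one satisfying assignment.
\end{lem}

Here the random choices of~\cite{VV} have been repeated and then fixed. A set $Z\subseteq[-1,1]^n$ \emph{$\alpha$-shatters} $I\subseteq[n]$ if there are levels $(h_i)_{i\in I}$ such that, for every $b\in\{\pm1\}^I$, some $z\in Z$ has $b_i(z_i-h_i)\ge\alpha$ for all $i\in I$.

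\begin{lem}[Mendelson and Vershynin~\cite{MV}]\label{mv}
There is an absolute constant $c>0$ such that the following holds for $0<\delta<1$. If the largest set that is $c\delta$-shattered by $Z\subseteq[-1,1]^n$ has size $K$, then $Z$ is covered by at most $(2/\delta)^{K/c}$ balls of radius $\delta\sqrt n$ centered in $Z$.
\end{lem}

\begin{lem}[Grothendieck's inequality with semidefinite duality; see~\cite{ACH}]\label{groth}
If $X$ is symmetric and $|u^{\mathsf T}Xv|\le a$ for all $u,v\in[-1,1]^n$, then $-D\preceq X\preceq D$ for some diagonal $D$ with $\tr D\le4a$.
\end{lem}

\section{From Theorem~\ref{technical} to the Other Main Results}\label{sec3}

\subsection{Hard Instances Have Many Fingerprints}

A reduction to instances with few fingerprints would single out few witnesses of every circuit. Selecting a unique witness is known to cause collapses~\cite{HNOS,DKMW}. The next lemma adapts this idea to long lists, using the minimax theorem as in Drucker's work on instance compression~\cite{Dru}.

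\begin{lem}\label{many}
Suppose that a class $\cK$ has fingerprints satisfying (1) and (2) of Theorem~\ref{technical}, and that there is an $\eps$-reduction to $\cK$. Then there is a constant $c$ such that, for every large $s$, at least one of the following holds.
\begin{itemize}
\item[(i)] Some $\Phi\in\cK$ with at most $s^c$ variables has $|\cS(\Phi)|>2^{s-1}$.
\item[(ii)] The unsatisfiable circuits of each length up to $s^{1/c}$ are recognized by a nondeterministic circuit of size $s^c$. For a Levin reduction this circuit is deterministic.
\end{itemize}
\end{lem}

\begin{proof}
We give the algorithms in (1) and (2) a polynomial clock, so that they also halt outside $\cK$. Regard every circuit of description length $s$ as having $s$ inputs, with unused inputs forced to zero. Given $2s$ such circuits $\psi_{j,a}$, where $j\in[s]$ and $a\in\{0,1\}$, form
\[
\Psi(b,w_1,\dots,w_s)=\bigwedge_{j=1}^s\psi_{j,b_j}(w_j).
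\]
We call $b\in\{0,1\}^s$ the \emph{selector} of the input. Take $c$ so large that $R(\Psi)$ always has at most $s^c$ variables, and suppose that (i) fails.

Consider the following test on $\Psi$, a string $b$ and the random string of the reduction: accept if there is $S\in\cS(R(\Psi))$ such that $E(\Psi,x_S)$ has selector $b$. By (1), the test has nondeterministic circuits of polynomial size.

Let $\mu_0$ be any distribution on unsatisfiable circuits of length $s$, and $\mu_1$ any distribution on uniquely satisfiable ones. For $0\le l\le s$, let $p_l$ be the acceptance probability in the following experiment. Choose $b$ uniformly. Independently draw every $\psi_{j,b_j}$ from $\mu_1$, and draw $\psi_{j,1-b_j}$ from $\mu_1$ if $j\le l$ and from $\mu_0$ if $j>l$.

When $l=0$, the circuit $\Psi$ has exactly one satisfying assignment, and its selector is $b$. If $R(\Psi)\in\cK$, then some $x_S$ is $\eps$-optimal by (2). Hence $p_0\ge8/10$.

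When $l=s$, the circuit $\Psi$ is satisfiable and independent of $b$. If $R(\Psi)\in\cK$, then at most $2^{s-1}$ strings $b$ are accepted. Hence $p_s\le1/10+1/2$.

It follows that $p_{l-1}-p_l\ge1/(5s)$ for some $l$. Fix all random choices except $\psi_{l,1-b_l}$ so as to preserve this difference. We obtain a nondeterministic circuit $A$, of size bounded by a fixed polynomial in $s$, with
\[
\E_{\psi_0\sim\mu_0}A(\psi_0)-\E_{\psi_1\sim\mu_1}A(\psi_1)\ge1/(5s).
\]

Now let one player choose $A$, and let the other choose an unsatisfiable $\psi_0$ and a uniquely satisfiable $\psi_1$. The payoff is $A(\psi_0)-A(\psi_1)$, so only the two marginals of the second player's strategy matter. By the minimax theorem, some distribution on $A$ has $\E A(\psi_0)-\E A(\psi_1)\ge1/(5s)$ for all such pairs. By Hoeffding's inequality, some $O(s^3)$ samples estimate $\E A(\psi)$ to within $1/(20s)$ for all $2^s$ inputs. Accept if the number of accepting samples reaches a suitable threshold. This condition is monotone, so it is computed by a nondeterministic circuit of polynomial size. That circuit accepts all unsatisfiable inputs and rejects all uniquely satisfiable ones. Applying it to every circuit in the list of Lemma~\ref{vv}, padded to length $s$, gives (ii) for large enough $c$.

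For a Levin reduction, also give the test the satisfying assignments $w_j$ of the circuits $\psi_{j,b_j}$. It now computes $S$ from $\pi(\Psi,(b,w))$ by (2), instead of guessing it. Both bounds on $p_0$ and $p_s$ still hold. The $w_j$ are determined by the choices that we fixed, so $A$ is deterministic.
\end{proof}

Condition (b) was used only for circuits with exactly one satisfying assignment. Our negative results therefore also apply to reductions that satisfy (a) but are correct only after a witness has been isolated.

\begin{proof}[Proof of Theorem~\ref{box} from Theorem~\ref{technical}]
Take $\rho$ from Theorem~\ref{technical}. By its part (3), alternative (i) of Lemma~\ref{many} fails for all large $s$. This proves (1) and (2).

For (3), guess a string $S$, check that $S\in\cS(\Phi)$, and accept if $\val(x_S)\ge c-\eps$. An unsatisfiable circuit has no accepting path, and a satisfiable one has between $1$ and $n^C$.
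\end{proof}

\begin{proof}[Proof of Corollary~\ref{random}]
Take $\rho$ for $\lambda=1$, and put $D=4k/\rho^2$. A random scope lies in a box $U$ with probability at most $|U|/n^k+k^2/n$. There are at most $2^{kn}$ boxes. By Hoeffding's inequality, for large $n$ the list $H_n$ fails to be $(1,\rho)$-box-spread with probability at most $2^{kn}e^{-\rho^2m/2}\le e^{-n}$. Almost surely this happens for only finitely many $n$. For those $n$, let every assignment be a fingerprint. Now apply Lemma~\ref{many} as above.
\end{proof}

\subsection{The Equivalence with Codes}

\begin{proof}[Proof of Theorem~\ref{pair} from Theorem~\ref{technical}]
Clearly (1) implies (2). Suppose that (2) holds. Under the assumption of the theorem, alternative (ii) of Lemma~\ref{many} fails for all large $s$. If we assume only $\NP\not\subseteq\coNPpoly$, it fails for infinitely many $s$. For each such $s$, Theorem~\ref{technical}(4) gives a code with $n\le s^c$ and $n^CC^K>2^{s-1}$. Thus $K=\Omega(s)$. Fixing surplus message bits proves (3) and the last assertion.

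It remains to show that (3) implies (1). Apply Lemma~\ref{pcp} to $\psi$, and add unused variables to $\varphi$. We may then assume that its number $K$ of variables is large, depends only on the length of $\psi$, and exceeds the number of clauses. Take a code as in (3). Its length $n$ is at least $K$, since encoding is injective.

\emph{Preparing the decoders.} Put $\gamma=\eps_0/12$. A majority vote over a constant number of independent runs reduces the decoding error to $\gamma$. The decoder remains pair-smooth, with a larger constant and some constant number $q$ of queries. It is a distribution over $O(n^q)$ deterministic decoders. Round their probabilities down to multiples of $1/\ell$, where $\ell=n^{q+1}$, and give the leftover mass to a decoder that reads nothing. Each message bit now has a list of $\ell$ deterministic decoders. A uniformly random member is pair-smooth and errs with probability at most $2\gamma$. These lists are the advice of the reduction.

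\emph{The constraints.} For each clause of $\varphi$, and each choice of one listed decoder for each of its three variables, impose the constraint that the decoded values satisfy the clause. There are at most $n^r$ constraints, where $r=3q+4$. Each reads at most $3q$ of the $n$ positions. A random constraint reads a given position with probability $O(1/n)$, and a given pair with probability $O(1/n^2)$.

The encoding of a satisfying assignment of $\varphi$ violates at most a $6\gamma=\eps_0/2$ fraction of the constraints. Conversely, suppose that $x$ violates at most an $\eps_0$-fraction. Decoding each bit independently from $x$ gives a product distribution of expected value at least $1-\eps_0$ for $\varphi$. Conditional expectations and Lemma~\ref{pcp} then produce a satisfying assignment of $\psi$. Note also that at least half of the constraints of each clause can be violated, since the encoding of a message that violates the clause does so.

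\emph{Passing to $k$-SAT.} Put $k=3q+r+2$, and choose a prime $M\in[n,2n]$. Add dummy variables indexed by $[k]\times\mathbb F_M$. Label the constraints by distinct vectors $(g_2,\dots,g_{r+1})\in\mathbb F_M^r$. Replace each constraint by $M^2$ copies indexed by $(g_0,g_1)\in\mathbb F_M^2$, and write $g(X)=\sum_jg_jX^j$. Enlarge the scope of a copy to size $k$ with the dummy variables $(1,g(1)),(2,g(2)),\dots$, which its predicate ignores.

At least $r+2$ dummy variables are used, and they determine $g$. So all scopes are distinct. For a random copy, the values $g(a)$ are uniform and pairwise independent. So every pair of the $O(n)$ variables lies in an $O(1/n^2)$-fraction of the scopes.

Let $m$ be the number of copies. Replace each by one clause for each falsifying assignment of its scope. This gives between $m/2$ and $2^km$ distinct clauses, which form an $O(1)$-pair-spread formula. Every assignment violates as many clauses as copies. Put $\eps=\eps_0/2^{k+1}$. If $\psi$ is satisfiable, an $\eps$-optimal assignment violates at most $\eps_0m/2+\eps2^km=\eps_0m$ copies, and therefore yields a witness.
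\end{proof}

\section{Proof of Theorem~\ref{technical}}\label{sec4}

Throughout this section $n$ is large in terms of all constants. For bounded $n$, we let every assignment be a fingerprint and take $K=0$.

\subsection{Fingerprints for Flat Instances}

We first reduce the theorem to counting stable points at a constant scale.

\begin{prop}\label{flat}
For all $k\ge2$, $\lambda\ge1$ and $0<\eps<1$ there are $\rho,\delta>0$ such that $(\lambda,\rho)$-flat instances have fingerprints satisfying (1) and (2) of Theorem~\ref{technical}, with $|\cS(\Phi)|\le n^{O(1)}N_\delta(\Phi)$.
\end{prop}

In this subsection we fix
\[
\theta=\frac\eps8,\qquad\rho=\frac{\theta^2}{4\lambda},\qquad
\sigma=\frac\eps{40\lambda},\qquad\delta=\frac{\sigma^4}{6\lambda k^2}.
\]
Let $\Phi$ be $(\lambda,\rho)$-flat, and write $A=\lambda J/n+B$. Then $0\le G\le A$ and $\|G\|\le\|A\|\le2\lambda$. The first lemma uses the tensoring argument of Barak, Raghavendra and Steurer~\cite{BRS}.

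\begin{lem}\label{rank}
For every $y\in[-1,1]^n$, the matrix $H=\nabla^2f(y)$ has at most $32\lambda^4/\theta^4$ eigenvalues of absolute value at least $\theta$.
\end{lem}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto the eigenvectors with eigenvalue at least $\theta$, and let $r$ be its rank. Write $\Pi_{ij}=\langle u_i,u_j\rangle$. Let $Y$ be the Gram matrix of the vectors $u_i\otimes u_i/\|u_i\|$, read as $0$ when $u_i=0$. Then
\[
Y\succeq0,\qquad\tr Y=r,\qquad0\le Y_{ij}\le|\Pi_{ij}|,\qquad\Pi_{ij}^2=\|u_i\|\|u_j\|Y_{ij}.
\]
Also $\sum_{i,j}|\Pi_{ij}|\le n\sqrt r$, so $\sum_{i,j}A_{ij}Y_{ij}\le\lambda\sqrt r+\rho r$. By~\eqref{hess} and Cauchy--Schwarz,
\[
(\theta r)^2\le\Bigl(\sum_{i,j}A_{ij}|\Pi_{ij}|\Bigr)^2
\le\Bigl(\sum_{i,j}A_{ij}\|u_i\|\|u_j\|\Bigr)\Bigl(\sum_{i,j}A_{ij}Y_{ij}\Bigr)
\le2\lambda r\,(\lambda\sqrt r+\rho r).
\]
Since $2\lambda\rho=\theta^2/2$, this gives $r\le16\lambda^4/\theta^4$. The same argument applies to $-H$.
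\end{proof}

\begin{lem}\label{perturb}
If $y,z\in[-1,1]^n$ and $\|z-y\|\le3\delta\sqrt n$, then $\|\nabla^2f(z)-\nabla^2f(y)\|\le\eps/4$.
\end{lem}

\begin{proof}
Let $X$ be the difference. By~\eqref{hess}, $|X|\le2A$ and $\sum_{i,j}|X_{ij}|\le\sigma^4n$. Let $W$ be the set of rows of $|X|$ with sum above $\sigma^2$, so that $|W|\le\sigma^2n$. The principal submatrix of $X$ outside $W$ has norm at most $\sigma^2$. The rest of $X$ is bounded entrywise by $2(I_WA+AI_W)$, where $I_W$ is the coordinate projection. Moreover,
\[
\|AI_W\|\le\lambda\sqrt{|W|/n}+\rho\le\lambda\sigma+\rho.
\]
Hence $\|X\|\le\sigma^2+4\lambda\sigma+4\rho\le\eps/4$.
\end{proof}

These two lemmas let us solve for all stable points near $y$ after guessing boundedly many numbers, in the manner of the Lyapunov--Schmidt reduction.

\begin{lem}\label{list}
For every $y\in[-1,1]^n$ and $\beta\in\{n^{-4},n^{-5}\}$ there is a list $\cL(y,\beta)\subseteq[-1,1]^n$ of size $n^{O(1)}$ such that every $z\in Z(\beta)$ with $\|z-y\|\le\delta\sqrt n$ is within $7\beta$ of a listed point. For rational $y$, the list is computable in deterministic polynomial time.
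\end{lem}

\begin{proof}
By Lemma~\ref{rank}, discarding the eigenvalues of $\nabla^2f(y)$ of absolute value below $\eps/8$ leaves a matrix of bounded rank. An approximate eigendecomposition therefore gives a rational matrix $L$ of bounded rank with $\|\nabla^2f(y)-L\|\le\eps/4$. The set $L[-1,1]^n$ lies in a ball of radius $3\lambda\sqrt n$ in a subspace of bounded dimension. Take an $\eps\beta$-net of this ball, of size $n^{O(1)}$. For each point $a$ of the net, define
\[
T_a(w)=\clip\bigl((\nabla f(w)-Lw+a)/\eps\bigr).
\]
Start from $y_0=y$, and let $y_{j+1}$ be $T_a(y_j)$, rounded inside the cube with error at most $\beta$. Put the point reached after $\lceil\log_2(n/\beta)\rceil$ steps on the list.

Let $\Omega$ be the convex set of points of the cube within $3\delta\sqrt n$ of $y$. By Lemma~\ref{perturb}, $\|\nabla^2f-L\|\le\eps/2$ on $\Omega$. So $T_a$ is $\frac12$-Lipschitz there. Given $z$ as in the statement, choose $a$ with $\|a-Lz\|\le\eps\beta$. Then $\|T_a(z)-z\|\le2\beta$. As long as $y_j\in\Omega$, we get
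\[
\|y_{j+1}-z\|\le\tfrac12\|y_j-z\|+3\beta.
\]
By induction, $\|y_j-z\|\le2^{-j}\delta\sqrt n+6\beta\le2\delta\sqrt n$, and so $y_j$ does stay in $\Omega$. The last point is within $7\beta$ of $z$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{flat}]
We round with shifted grids, a device familiar from Saks and Zhou~\cite{SZ}. For $0\le j\le n$, let
\[
\Gamma_j=\frac j{n(n+1)}+\frac1n\mathbb Z.
\]
A \emph{cell of type $j$} is an open cube of side $1/n$ in the grid $\Gamma_j^n$ that meets $[-1,1]^n$. We encode it uniquely by $j$ and its integer coordinates. For a cell $S$, let $y_S$ be the image of its center under $\clip$. Let $x_S$ be obtained from $y_S$ by conditional expectations.

Declare $S$ a fingerprint if $\cL(y_S,n^{-5})$ contains a point $v\in Z(n^{-4})$ such that the open ball of radius $n^{-3}$ around $v$ lies in $S$. This can be checked in polynomial time, which proves (1).

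\emph{Counting.} Apply Lemma~\ref{list} with $\beta=n^{-4}$ at the centers of a smallest cover in the definition of $N_\delta(\Phi)$. We obtain $n^{O(1)}N_\delta(\Phi)$ points such that every $v\in Z(n^{-4})$ is within $7n^{-4}<n^{-3}$ of one of them. So every fingerprint contains one of these points. Each point lies in at most $n+1$ cells, and the bound on $|\cS(\Phi)|$ follows.

\emph{Finding a fingerprint.} Put $F(z)=f(z)-\frac\eps2\|z\|^2$ and $h=n^{-6}$. Start from $z=x$. While some $i$ has $|T(z)_i-z_i|\ge h$, move $z_i$ by $h$ towards $T(z)_i$. The point stays in the cube. For an upward move we have $\partial_if(z)\ge\eps(z_i+h)$. Since $f$ is affine in $z_i$, the function $F$ grows by
\[
h\bigl(\partial_if(z)-\eps z_i\bigr)-\eps h^2/2\ge\eps h^2/2.
\]
Downward moves are symmetric. As $|F|\le n$, the process stops after polynomially many steps. It ends at some $z\in Z(n^{-5})$, and $F(z)\ge F(x)$ gives $\val(z)\ge\val(x)-\eps/2$.

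Each coordinate of $z$ is at distance less than $1/(2n(n+1))$ from at most one $\Gamma_j$. Choose $j$ for which this happens for no coordinate, and output the cell $S$ of type $j$ containing $z$. Then $\|z-y_S\|_\infty\le1/n$. By Lemma~\ref{list}, the list $\cL(y_S,n^{-5})$ contains a point $v$ within $7n^{-5}$ of $z$. The map $T$ is $(2\lambda/\eps)$-Lipschitz, so $v\in Z(n^{-4})$. By the choice of $j$, the ball of radius $n^{-3}$ around $v$ lies in $S$. Hence $S$ is a fingerprint, and
\[
\val(x_S)\ge\val(y_S)\ge\val(z)-k/n\ge\val(x)-\eps.\qedhere
\]
\end{proof}

\subsection{Box-Spread Instances}

We need a sparse form of the Frieze--Kannan lemma~\cite{FK,CCF}, and include its proof. For a partition $\cP$ of $[n]$, a \emph{$\cP$-box} is a product of $k$ parts. Below, $\E_e$ averages over the constraints and $\E_v$ over $[n]^k$.

\begin{lem}\label{reg}
For all $k$, $\lambda$ and $0<\gamma<1$ there are $\rho>0$ and $p_0$ with the following property. Let $\Phi$ be $(\lambda,\rho)$-box-spread, and give each constraint a weight $c(e)\in[-1,1]$. There are a partition $\cP$ with at most $p_0$ parts and a function $g$, constant on $\cP$-boxes, such that
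\[
\bigl|\E_e\,c(e)1_U(e)-\E_v\,g(v)1_U(v)\bigr|\le\gamma\qquad\text{for every box }U.
\]
\end{lem}

\begin{proof}
Put $t=\lceil(\lambda^2+1)/\gamma^2\rceil$, $p_0=2^{kt}$ and $\rho=1/(2tp_0)$. Start from $g=0$. While some box $U$ violates the inequality, add $\pm\gamma1_U$ to $g$, with the sign of the violation. Each step increases
\[
\Theta=2\E_e\,c(e)g(e)-\E_v\,g(v)^2
\]
by more than $\gamma^2$. After at most $t$ steps, $|g|\le t$, and $g$ is constant on each member of a partition of $[n]^k$ into at most $p_0$ boxes. Therefore
\[
\Theta\le2\lambda\E_v|g|+2tp_0\rho-\E_vg^2\le\lambda^2+1.
\]
So the process stops in fewer than $t$ steps. Let $\cP$ be generated by the sides of the boxes used.
\end{proof}

By multilinearity, the same bound holds with $1_U$ replaced by a product $\prod_au_a(v_a)$ of $[0,1]$-valued functions. For $[-1,1]$-valued functions it holds with $2^k\gamma$.

The next lemma follows the passage from discrepancy to eigenvalues in~\cite{ACH}.

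\begin{lem}\label{clean}
For all $k,\lambda$ and $0<\rho_1,\zeta<1/2$ there is $\rho>0$ with the following property. From any $(\lambda,\rho)$-box-spread instance one can delete, in deterministic polynomial time, at most a $\zeta$-fraction of the constraints so that the rest is $(2k^2\lambda,\rho_1)$-flat.
\end{lem}

\begin{proof}
Let $\mu$ be the distribution of a random scope. Apply Lemma~\ref{reg} with $c=1$ and a small $\gamma$. Let $\bar\mu$ be obtained by spreading the mass of each $\cP$-box uniformly over that box. Applying the lemma to the $\cP$-averages of the indicators $1_{U_a}$ shows that $|\bar\mu(U)-\E_vg1_U|\le\gamma$ for every box $U$.

Put $\mu'=\min(\bar\mu,\lambda/n^k)$ pointwise. This removes mass at most $\rho$ from each $\cP$-box. If $\rho p_0^k\le\gamma$, it follows that $|\mu(U)-\mu'(U)|\le3\gamma$ for every box.

We have $G_{ij}=n\sum_{a\ne b}\mu(v_a=i,\,v_b=j)$. Define $G'$ by the same formula with $\mu'$. It is symmetric, $0\le G'\le k^2\lambda J/n$, and $|u^{\mathsf T}(G-G')w|\le12k^2\gamma n$ for $u,w\in[-1,1]^n$. Consider the semidefinite program
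\[
\text{minimize }\tr D\quad\text{subject to}\quad
0\le X\le k^2\lambda J/n,\quad-D\preceq G-X\preceq D,
\]
over symmetric $X$ and diagonal $D$. By Lemma~\ref{groth}, its value is at most $48k^2\gamma n$. In polynomial time we find a feasible solution of value at most $50k^2\gamma n$.

Let $V=\{i:D_{ii}\le\sqrt\gamma\}$. It omits at most $50k^2\sqrt\gamma\,n$ variables, and $G-X$ has norm at most $\sqrt\gamma$ on $V\times V$. Delete all constraints not contained in $V$. By the box condition, they form a fraction at most $k(50\lambda k^2\sqrt\gamma+\rho)$, which is below $\zeta$ for small $\gamma$. The new normalized codegree matrix is at most $2G$ on $V\times V$ and vanishes elsewhere. So the new instance is $(2k^2\lambda,2\sqrt\gamma)$-flat, and we may take $2\sqrt\gamma\le\rho_1$.
\end{proof}

\begin{lem}\label{cover}
For all $k,\lambda,\eps,\delta$ there is $\rho>0$ such that $N_\delta(\Phi)=O(1)$ for every $(\lambda,\rho)$-box-spread instance $\Phi$.
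\end{lem}

\begin{proof}
Write $P_e(z)=\sum_{I\subseteq[k]}c_I(e)\prod_{a\in I}z_{e_a}$, where $|c_I(e)|\le1$. Apply Lemma~\ref{reg} to each $c_I$ with a small $\gamma$, obtaining functions $g_I$. Let $\cP$ be the common refinement of the partitions. For all $u,z\in[-1,1]^n$,
\[
\frac{\langle u,\nabla f(z)\rangle}n=\sum_I\sum_{a\in I}\E_e\,c_I(e)\,u_{e_a}\prod_{b\in I\setminus\{a\}}z_{e_b}.
\]
Replace each term by the corresponding average of $g_I$ over $[n]^k$. The total error is at most $k4^k\gamma$. The result has the form $\langle u,h(z)\rangle/n$, where the vector $h(z)$ is constant on the parts of $\cP$. Maximizing over $u$ gives $\|\nabla f(z)-h(z)\|_1\le k4^k\gamma n$, and hence
\[
\|T(z)-\clip(h(z)/\eps)\|^2\le2k4^k\gamma n/\eps.
\]
For small $\gamma$, every $z\in Z(1/n)$ is thus within $\delta\sqrt n/2$ of a point of the cube that is constant on the parts of $\cP$. These points have a $(\delta\sqrt n/2)$-net of bounded size.
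\end{proof}

\begin{proof}[Proof of Theorem~\ref{technical} for box-spread instances]
Let $\rho_1,\delta$ be the constants of Proposition~\ref{flat} for $k$, $2k^2\lambda$ and $\eps/2$. For small $\rho$, Lemma~\ref{clean} with $\zeta=\eps/4$ gives a $(2k^2\lambda,\rho_1)$-flat subinstance $\Phi'$. Use its fingerprints for $\Phi$. The values of an assignment in $\Phi$ and $\Phi'$ differ by at most $\eps/4$, so (1) and (2) hold.

The instance $\Phi'$ is $(2\lambda,2\rho)$-box-spread. For small $\rho$, Lemma~\ref{cover} with parameters $k,2\lambda,\eps/2,\delta$ gives $N_\delta(\Phi')=O(1)$. This proves (3).
\end{proof}

\subsection{Pair-Spread Instances}

Here many stable points give a code. Obtaining smooth codes from shattering is an idea of Bri\"et, Dvir and Gopi~\cite{BDG}. To obtain smoothness in pairs, we use the equation $z\approx T(z)$ a second time.

\begin{proof}[Proof of Theorem~\ref{technical} for pair-spread instances]
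Proposition~\ref{flat} applies directly, and gives (1) and (2). By Lemma~\ref{mv}, there is a constant $\alpha>0$ such that $Z(1/n)$ $\alpha$-shatters a set $I$ of some size $K$ with $N_\delta(\Phi)\le2^{O(K)}$. It remains to construct a code with message bits indexed by $I$.

\emph{Encoding.} Let $h_i\in(-1,1)$ be the levels. For each $b\in\{\pm1\}^I$, choose $z^b\in Z(1/n)$ with $b_i(z^b_i-h_i)\ge\alpha$ for $i\in I$. Round $z^b$ independently to a random $x\in\{\pm1\}^n$. Then $\E\,\partial_if(x)=\partial_if(z^b)$, and changing one coordinate changes $\partial_if(x)$ by at most $2\lambda/n$. By McDiarmid's inequality and a union bound, some outcome $x^b$ satisfies
\[
\|\nabla f(x^b)-\nabla f(z^b)\|_\infty\le n^{-1/3}.
\]
We encode $b$ as $x^b$. Both $T(x^b)$ and $T(z^b)$ are within $o(1)$ of $z^b$ in every coordinate. Since $\clip$ is monotone, $1$-Lipschitz and fixes $h_i$, we get
\begin{equation}\label{margin}
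b_i\bigl(\partial_if(w)-\eps h_i\bigr)\ge\eps\alpha/2\qquad\text{for }i\in I\text{ and }w\in\{x^b,z^b\}.
\end{equation}

\emph{A decoder with $k-1$ queries.} Every variable lies in at most $\lambda m/n$ constraints. To \emph{sample at $u$}, pick at most one constraint $e\ni u$, each with probability $n/(\lambda m)$. Read its other $k-1$ positions and return $Y_u=\lambda\,\partial_uP_e(x^b)$. If no constraint is picked, return $0$. Then $|Y_u|\le\lambda$ and $\E Y_u=\partial_uf(x^b)$. Each position is read with probability at most $1/n$.

To decode $b_i$, sample at $i$ and output a random sign of mean $(Y_i-\eps h_i)/(\lambda+1)$. By~\eqref{margin}, this has constant advantage.

\emph{A pair-smooth decoder.} Pick $e\ni i$ as before, but do not read it. For each $u\in e\setminus\{i\}$, take $M$ independent samples at $u$. Let $\bar Y_u$ be their average, and put $\hat z_u=\clip(\bar Y_u/\eps)$. Conditionally on $e$,
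\[
\E|\hat z_u-z^b_u|\le\frac\lambda{\eps\sqrt M}+o(1).
\]
Use $Y_i'=\lambda\,\partial_iP_e(\hat z)$ in place of $Y_i$, with $Y_i'=0$ if no constraint is picked. Its mean differs from $\partial_if(z^b)$ by at most $k\lambda^2/(\eps\sqrt M)+o(1)$. For a large constant $M$ this is below $\eps\alpha/4$. So~\eqref{margin} again gives constant advantage, with at most $k^2M$ queries.

Given $e$, there are at most $kM$ samples, and they are independent. Hence a position is read with probability at most $kM/n$. Two positions $j\ne j'$ are read by two different samples with probability at most $(kM/n)^2$. Finally, each $u$ lies in $e\setminus\{i\}$ with probability at most $1/n$. So a single sample reads both $j$ and $j'$ with probability at most
\[
\sum_u\frac1n\cdot M\cdot\frac n{\lambda m}\cdot\#\{\text{constraints containing }u,j,j'\}
\le\frac{Mk\codeg(j,j')}{\lambda m}\le\frac{Mk}{n^2}.
\]
The decoder is therefore pair-smooth, which proves (4).
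\end{proof}

\section{Conclusion and Future Directions}\label{sec5}

Containers have served in SAT as a family to be searched. A small family of fingerprints is also informative when it cannot be searched, because it limits the number of witnesses that a reduction can store in an instance. We close with two questions.

\paragraph{More general reductions.} For deterministic reductions that only preserve the answer, Theorem~\ref{box} gives $\NP=\mathsf{FewP}$, which is not known to collapse the polynomial hierarchy. It says nothing about general Turing reductions. Is the gap problem for box-spread instances in $\coNPpoly$?

\paragraph{Pair-smooth codes.} By Theorem~\ref{technical}(4) and Lemma~\ref{many}, a superpolynomial lower bound for constant-query pair-smooth codes would rule out $\eps$-reductions to $(\lambda,n^{-1/k})_k$-structures for every $k$, unless $\NP\subseteq\coNPpoly$. Is such a bound easier to prove than one for all locally decodable codes?

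\end{document}
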